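\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ham}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm\,d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}[1]{\tilde{#1}}

\begin{document}

\title{All Solutions of the Maximum Principle\\ in Uniformly Concave Ramsey Problems\\ with Many Capital Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an infinite horizon the maximum principle has admissible solutions other than the optimal one. We describe all of them for Ramsey problems with $n$ capital goods, with or without discounting. The technology is assumed smooth and uniformly concave, and the initial state must be able to sustain positive consumption. Utility is smooth and concave, satisfies Inada conditions and bounds on its dependence on stocks and investment, and has marginal utility $O(c^{-2})$ at zero consumption. The solutions then form a topological cone. Its vertex is the overtaking optimal solution and its base is the set of abnormal solutions, so its topological type is determined by the technology alone. The exponent $2$ is sharp when the technology may depend on time. The cone can have any dimension from $1$ to $n$. For autonomous technologies with the usual adjustment costs it is an arc, and the optimum is singled out as an end of this arc, without a transversality condition.
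\end{abstract}

\section{Introduction}\label{sec:intro}

For a problem with $n$ state variables and infinite time horizon, the maximum principle \cite{Halkin} gives $2n$ differential equations and only $n$ boundary conditions. The usual candidates for the missing conditions on the adjoint variable $\psi$ are
\[
\lim_{t\to\infty}\psi(t)=0,\qquad \lim_{t\to\infty}\langle\psi(t),\hat x(t)\rangle=0,
\]
where $\hat x$ is the optimal trajectory. These and their refinements are studied in \cite{AK,BDP,Kamihigashi,Michel}, and a condition free of asymptotic assumptions is given in \cite{Khlopin}. Such results describe the optimal solution. They do not tell how many other solutions have to be discarded.

Belyakov \cite{Belyakov} proposed to start from these other solutions. Let $\hat U(x)$ be the set of control values, at state $x$, of all solutions of the maximum principle that stay admissible forever. For a one-dimensional autonomous state equation and an integrand $g$ independent of the state, his rule selects the optimal control $\hat u$ by
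\begin{equation}\label{eq:greedy}
g(\hat u(t),t)=\max\{g(u,t)\,:\,u\in\hat U(\hat x(t))\}.
\end{equation}
This solves the undiscounted problem of Ramsey \cite{Ramsey}, where both limits above are nonzero. He also suggested that the condition of Shell \cite{Shell},
\begin{equation}\label{eq:Shell}
\limsup_{t\to\infty}\langle\psi(t),x(t)\rangle\geq\liminf_{t\to\infty}\langle\psi(t),\hat x(t)\rangle,
\end{equation}
could hold if $x$ ranged only over admissible solutions of the maximum principle. To use either idea with several state variables one has to know the set $\hat U(x)$.

In growth theory the corresponding question goes back to Hahn \cite{Hahn}: with several capital goods, which of the competitive paths that miss the steady state can go on forever? In the two-capital descriptive model of Shell and Stiglitz \cite{SS} such paths drive a price to zero in finite time. Further descriptive models are analysed in \cite{BCDR,CatonShell}. For optimal growth, the classical papers \cite{CassShell,Gale,Rockafellar} concentrate on the solutions with bounded prices or with a transversality condition. In \cite{AGW} horizon-independent optimal strategies are described through a boundary at infinity, which is built from the given objective. We know of no earlier description of the whole set $\hat U(x)$ for a general class of Ramsey problems with $n\geq2$.

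This paper gives such a description for smooth, uniformly concave technologies (Assumption~\ref{a:F}) and initial states that can sustain positive consumption. The objectives (Assumption~\ref{a:g}) include constant relative risk aversion $\theta\leq2$ with any discount rate $\rho\geq0$. Under these assumptions we prove the following.
\begin{enumerate}
\item The set $\hat U(x)$ is homeomorphic to the cone over the set of \emph{abnormal} solutions, with the optimal solution at the vertex (Theorem~\ref{t:cone}). Abnormal solutions do not involve the objective. The topological type of $\hat U(x)$ is the same for all utilities, discount rates and initial states of the class.
\item The bound $\theta\leq2$ is sharp. For each $\theta>2$ the theorem fails for some time-dependent technology (Proposition~\ref{p:sharp}).
\item For an autonomous technology with the usual adjustment costs, $\hat U(x)$ is an arc, whatever the number of capital goods. The optimal control is the end of this arc with positive consumption (Corollary~\ref{c:arc}). Admissibility alone thus does the work of $n-1$ transversality conditions.
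\item For other autonomous technologies the base of the cone can be any star-shaped compact set in $\R^{n-1}$. In particular, an open set of initial prices can generate nonoptimal paths that go on forever (Proposition~\ref{p:any}).
\end{enumerate}
Two examples with $n=2$ show that rule (\ref{eq:greedy}) and the restricted form of (\ref{eq:Shell}) are not necessary for optimality. In the first of them the optimum is still an end of an arc.

The value-loss identity and the monotonicity of Hamiltonian flows used below are classical \cite{CassShell,Rockafellar}, as is the link between bounded prices and optimality \cite{Gale}. The main new step is an estimate that matches solutions with \emph{unbounded} prices across different multipliers of the objective and different initial states (Lemma~\ref{l:key}).

\section{Statement of the problem}\label{sec:statement}

The state is $x=(k,y)\in\R\times\R^{n-1}$, where $k$ is the stock of the consumable good and $y$ lists the other stocks. The control is $u=(w,c)\in U=\R^{n-1}\times[0,\infty)$, where $w$ is net investment in $y$ and $c$ is consumption. We write $z=(x,w)$ and study the problem
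\begin{align}
&\int_0^\infty g(z(t),c(t),t)\dd t\to\max_u,\label{eq:J}\\
&\dot k(t)=F(z(t),t)-c(t),\qquad \dot y(t)=w(t),\qquad x(0)=x_0.\label{eq:dx}
\end{align}
This is a model of heterogeneous capital in the spirit of \cite{SamuelsonSolow}. For $n=1$ the variables $y$ and $w$ are absent and it is the Ramsey problem.

A \emph{process} is a measurable, locally bounded control together with a solution of the state equations. It is \emph{admissible} if it is defined for all $t\geq0$. We impose no sign constraints on the stocks. Under Assumption~\ref{a:F} below, excessive consumption or investment sends $k$ to $-\infty$ in finite time, and this is what limits the admissible controls.

\begin{defn}
The state $x_0$ is \emph{sustainable} if some admissible process $(z^\circ,c^\circ)$ starting from it has a bounded control and $c_0:=\inf_t c^\circ(t)>0$.
\end{defn}

The integral in (\ref{eq:J}) may diverge, so we compare the integrals $J(u,T)\in[-\infty,\infty)$ taken over $[0,T]$.

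\begin{defn}
Let $\hat u$ be admissible, with $J(\hat u,T)$ finite for all $T$. It is \emph{overtaking optimal} (OO) if
\[
\limsup_{T\to\infty}\,\bigl(J(u,T)-J(\hat u,T)\bigr)\leq0
\]
for all admissible $u$. It is \emph{weakly overtaking optimal} (WOO) if this holds with $\liminf$ in place of $\limsup$.
\end{defn}

\section{Optimality conditions and their solutions}\label{sec:conditions}

Subscripts denote partial derivatives, and $M\geq1$ is a constant.

\begin{assumption}\label{a:F}
The functions $F$, $F_z$, $F_{zz}$ are continuous in $(z,t)$, and
\[
|F(0,t)|+|F_z(0,t)|\leq M,\qquad -MI\leq F_{zz}(z,t)\leq-M^{-1}I .
\]
\end{assumption}

\begin{assumption}\label{a:g}
For $c>0$ the function $g$ is concave in $(z,c)$. It is continuous in $(z,c,t)$ together with its first and second derivatives in $(z,c)$, and $g_{cc}<0$. We have $g_c\to\infty$ as $c\to0$, and $g_c\to0$ uniformly in $(z,t)$ as $c\to\infty$. Finally,
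\begin{align}
|g_z|&\leq M\min\{1,\,(1+c)\,g_c\},\label{eq:gz}\\
c^2g_c&\leq M\quad\text{for }c\leq1.\label{eq:gc}
\end{align}
At $c=0$ the function $g$ is defined as its limit, which may be $-\infty$.
\end{assumption}

\begin{rem}
Assumption~\ref{a:g} holds for $g=e^{-\rho t}c^{1-\theta}/(1-\theta)$ with $\rho\geq0$ and $0<\theta\leq2$, where $\theta=1$ means $e^{-\rho t}\ln c$. For $\theta\leq1$ one may add $e^{-\rho t}v(z)$, with $v$ a concave $C^2$ function with bounded gradient.
\end{rem}

Write the adjoint variable as $\psi=(\nu,q)\in\R\times\R^{n-1}$. The Hamiltonian is
\[
\Ham(x,u,t,\psi,\lambda)=\lambda\,g(z,c,t)+\nu\,\bigl(F(z,t)-c\bigr)+\langle q,w\rangle .
\]
Terms containing $g$ are omitted when $\lambda=0$. An \emph{extremal} is a process together with multipliers $\lambda\geq0$ and $\psi(\cdot)$, not both zero, such that $\dot\psi=-\Ham_x$ and $u(t)$ maximizes $\Ham$ over $U$ for almost all $t$. It is \emph{normal} if $\lambda>0$ and \emph{abnormal} if $\lambda=0$. To \emph{scale} an extremal means to multiply $(\lambda,\psi)$ by a positive number. By Lemma~\ref{l:ode}, every extremal has $\nu>0$ and
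\begin{equation}\label{eq:mp}
\dot\psi=-\nu F_x-\lambda g_x,\qquad q=-\nu F_w-\lambda g_w,\qquad
\begin{cases}\nu=\lambda g_c,\ c>0,&\lambda>0,\\ c=0,&\lambda=0.\end{cases}
\end{equation}
Its control can be taken continuous, and up to scaling the extremal is determined by $x_0$ and $u(0)$. We put $p=q/\nu$. Following \cite{Belyakov}, let
\[
\hat U(x_0)=\{u(0)\,:\,u(\cdot)\text{ is the control of an admissible extremal from }x_0\}.
\]
The subset $\hat U_0(x_0)=\hat U(x_0)\cap\{c=0\}$ corresponds to the abnormal extremals and does not depend on $g$. Every initial control outside $\hat U(x_0)$ generates an extremal on which $k\to-\infty$ in finite time.

\begin{defn}\label{d:asym}
For an extremal put $\Xi=\sqrt{\nu}\,(1,x,p)\in\R^{2n}$. Two admissible extremals $e$ and $\tl e$ are \emph{asymptotic} if
\[
\sup_{t\geq0}\int_t^{t+1}|\Xi(s)-\tl\Xi(s)|^2\dd s<\infty .
\]
\end{defn}

The two extremals may have different multipliers $\lambda$ and different initial states. This is an equivalence relation, and it is preserved by a common scaling. When $\nu\to\infty$, it says that the states and the relative prices agree in the mean up to $O(\nu^{-1/2})$.

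\begin{thm}[The cone of extremals]\label{t:cone}
Let Assumptions \ref{a:F} and \ref{a:g} hold and let $x_0$ be sustainable.\\[3pt]
1) Up to scaling, exactly one admissible extremal from $x_0$ has bounded $\nu$. It is normal, its control $\hat u$ is OO, and no other control is WOO. On all other admissible extremals $\nu\to\infty$ and $c\to0$ exponentially.\\[3pt]
2) The set $\hat U_0(x_0)$ is nonempty, compact and connected. Up to homeomorphism it is the same for all sustainable $x_0$.\\[3pt]
3) Let $u\in\hat U_0(x_0)$ and $\lambda\in[0,\infty)$. Exactly one admissible extremal from $x_0$ with multiplier $\lambda$ is asymptotic to the abnormal extremal with initial control $u$ and $\nu(0)=1$. Denote its initial control by $\Phi(u,\lambda)$, and put $\Phi(u,\infty)=\hat u(0)$. Then $\Phi$ induces a homeomorphism
\[
\bigl(\hat U_0(x_0)\times[0,\infty]\bigr)\big/\bigl(\hat U_0(x_0)\times\{\infty\}\bigr)\ \longrightarrow\ \hat U(x_0).
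\]
\end{thm}
\begin{proof}See Appendix \ref{ap:cone}.\end{proof}

Thus every nonoptimal solution of the maximum principle approaches a path of pure accumulation. It is determined by that path and by one number, the weight $\lambda$ given to utility. This can be compared with \cite[Proposition 3.2]{Belyakov}, where the adjoint variable along a \emph{fixed} trajectory is split into a solution of the homogeneous adjoint equation and $\lambda$ times a Cauchy-type integral. In Theorem~\ref{t:cone} the trajectory varies as well.

Condition (\ref{eq:gc}) cannot be replaced by the same condition with a larger exponent.

\begin{prop}[The exponent 2 is sharp]\label{p:sharp}
Let $n=2$ and $g=c^{1-\theta}/(1-\theta)$ with $\theta>2$. There are a time-dependent $F$ satisfying Assumption~\ref{a:F} and a sustainable $x_0$ such that $\hat U_0(x_0)$ is a point, while $\hat U(x_0)$ has nonempty interior in $\R^2$.
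\end{prop}
\begin{proof}See Appendix \ref{ap:sharp}.\end{proof}

It remains to find the base of the cone. Suppose that $F$ does not depend on $t$ (the integrand $g$ still may). Let $\Lambda$ be the set of abnormal extremals defined for all $t\in\R$ that have bounded $x$, $\nu(0)=1$, and $\nu(t)\to0$ as $t\to-\infty$. We identify such an extremal with the point $(x(0),p(0))$. Time shifts, followed by scaling, define a flow on $\Lambda$. By (\ref{eq:mp}) its fixed points correspond to the solutions $\bar x$ of
\begin{equation}\label{eq:stat}
F=0,\qquad F_y+F_kF_w=0,\qquad F_k<0\qquad\text{at }z=(\bar x,0).
\end{equation}

\begin{prop}[Autonomous technology]\label{p:auto}
Let $F$ satisfy Assumption~\ref{a:F} and be independent of $t$, and let $x_0$ be sustainable.\\[3pt]
1) Matching extremals that are asymptotic after scaling gives a homeomorphism between $\Lambda$ and $\hat U_0(x_0)$. The projection $(x,p)\mapsto y$ is a homeomorphism of $\Lambda$ onto a compact set $Y\subset\R^{n-1}$.\\[3pt]
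2) If $F_w(x,0)$ does not depend on $x$, then $\Lambda$ is a point.\\[3pt]
3) If $n=2$, then $\Lambda$ is a point when (\ref{eq:stat}) has exactly one solution, and is homeomorphic to a closed interval otherwise.
\end{prop}
\begin{proof}See Appendix \ref{ap:auto}.\end{proof}

Case 2) covers $F=f(x)-\langle p_0,w\rangle-\phi(x,w)$, where capital goods are bought at fixed rates $p_0$ and the adjustment cost $\phi\geq0$ vanishes at zero net investment.

\begin{cor}[Selection without a transversality condition]\label{c:arc}
Under the assumptions of Theorem~\ref{t:cone}, suppose that $\hat U_0(x_0)$ is a point. This is so if $n=1$, and for every $n$ in case 2) of Proposition~\ref{p:auto}. Then $\hat U(x_0)$ is an arc. A control is WOO if and only if it belongs to the extremal that starts at the end of this arc where $c>0$. For $n=1$ this is the admissible extremal with the largest initial consumption.
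\end{cor}
\begin{proof}
The cone over a point is an arc. Its ends are the base, where $c=0$, and the vertex. For $n=1$ the arc lies in $[0,\infty)$.
\end{proof}

So, in our concave class, the one-dimensional rule of \cite{Belyakov} remains valid for time-dependent technologies and state-dependent integrands. For general technologies the base can be much larger than a point.

\begin{prop}[Possible bases]\label{p:any}
Let $n\geq2$, and let $V$ be a smooth vector field on $\R^{n-1}$ with $V(0)=0$ and $V(y)=y$ for $|y|\geq1$. There is an autonomous $F$, satisfying Assumption~\ref{a:F} and having sustainable states, for which $Y$ is the set of points with bounded forward orbit under $V$. In particular, $Y$ can be any compact subset of the open unit ball that is star-shaped with respect to $0$.
\end{prop}
\begin{proof}See Appendix \ref{ap:auto}.\end{proof}

Hence $\hat U(x_0)$ can be a topological ball of any dimension from $1$ to $n$, and it can fail to be locally connected. An $n$-dimensional ball has interior points in $U$, by invariance of domain.

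\section{Examples}

\begin{exmp}[Ramsey model without discounting]
Let $\dot k=k^\alpha-\delta k-c$ with $k\geq0$, $k_0>0$, and $g=c^{1-\theta}/(1-\theta)$, as in \cite{Belyakov}, and let $\theta\leq2$. Let $k_*$ maximize $k^\alpha-\delta k$ and let $\bar k$ be its positive zero. Choose $0<k_-<\min\{k_0,k_*\}$ and $k_+>\max\{k_0,\bar k\}$. Continue $k^\alpha-\delta k$ beyond $[k_-,k_+]$ by its second-order Taylor polynomials. The resulting $F$ satisfies Assumption~\ref{a:F}, and $k_0$ is sustainable.

No process reaches $k_+$. An extremal that reaches $k_-$ has increasing $c$ and $\ddot k<0$ from then on, so it is admissible in neither model. The two models therefore have the same admissible extremals. Corollary~\ref{c:arc} gives the familiar picture: $\hat U(k_0)=[0,\hat c(0)]$, and all nonoptimal admissible extremals tend to $\bar k$.
\end{exmp}

\begin{exmp}[the largest consumption need not be optimal]\label{ex:spiral}
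Let $n=2$, $0<\gamma<1$, and
\[
g=\ln c,\qquad F=1-\tfrac12(k^2+y^2+w^2)+\gamma kw .
\]
All states near $0$ are sustainable. System (\ref{eq:stat}) reads $k^2+y^2=2$, $y=-\gamma k^2$, $k>0$, and has one solution. So $\hat U(x_0)$ is an arc with the optimum at one end. Nevertheless rule (\ref{eq:greedy}) fails.

The normal system has the rest point $x=0$, $c=1$, $\psi=(1,0)$. With $\zeta=k+iy$ its linearization is $\ddot\zeta=\zeta+i\gamma\dot\zeta$. The characteristic roots are $s_\pm=\pm\beta+i\gamma/2$, where $\beta=\sqrt{1-\gamma^2/4}$. The local stable and unstable manifolds are therefore graphs $\dot\zeta=s_\mp\zeta+o(|\zeta|)$. Since $c=F-\dot k$, the values of consumption on them at the same state satisfy
\begin{equation}\label{eq:cu}
c^{\rm unst}(x)-c^{\rm st}(x)=-2\beta k+o(|\zeta|).
\end{equation}
On the stable manifold $\nu$ is bounded, so $c^{\rm st}$ is the optimal consumption.

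By Theorem~\ref{t:cone}, there are nonoptimal admissible extremals from $x_0=0$ whose initial data tend to the rest point. They leave a fixed small ball around it, and their first exit times tend to infinity. Take a limit of the exit points. Its backward orbit stays in the ball, so it lies on the unstable manifold. Its forward orbit is admissible by Lemma~\ref{l:bounds}. On this orbit $\zeta\to0$ and $\frac{\rm d}{{\rm d}t}\arg\zeta\to\gamma/2$ as $t\to-\infty$. It thus passes through arbitrarily small states with $k=-|\zeta|$. By (\ref{eq:cu}), at these states $\hat U(x)$ contains a control with more than the optimal consumption.
\end{exmp}

\begin{exmp}[Shell's condition can fail even among extremals]
Let $n=2$, $x_0=0$, and
\[
g=\ln c,\qquad F=1-(k+y)^2-(2k+y)^2-\tfrac12w^2-w\,(k+y).
\]
The constant extremal $\hat x=0$, $\hat c=1$, $\psi=(1,0)$ is OO by Theorem~\ref{t:cone}. The point $\bar x=(-1,2)$ solves (\ref{eq:stat}). By Proposition~\ref{p:auto} and Theorem~\ref{t:cone}, some normal admissible extremal from $0$ is asymptotic to the abnormal extremal resting at $\bar x$. By Lemma~\ref{l:unique}, its state tends to $\bar x$. Hence
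\[
\lim_{t\to\infty}\langle\psi(t),x(t)\rangle=-1<0=\langle\psi(t),\hat x(t)\rangle ,
\]
which violates (\ref{eq:Shell}).
\end{exmp}

\appendix

\section{Preliminary estimates}\label{ap:pre}

Assumptions \ref{a:F} and \ref{a:g} are in force in Appendices \ref{ap:pre} and \ref{ap:cone}, and $x_0$ is sustainable. The letters $C$ and $a$ denote positive constants that may change from line to line. If $g_c>M$, then $c<1$ by (\ref{eq:gc}) and $g_{cc}<0$. So (\ref{eq:mp}) gives, for $\lambda\leq1$,
\begin{equation}\label{eq:small}
\lambda|g_z|\leq M,\qquad c\leq\sqrt{\lambda M/\nu}\quad\text{whenever }\nu>\lambda M .
\end{equation}

\begin{lem}\label{l:ode}
Extremals are the solutions of (\ref{eq:dx}), (\ref{eq:mp}) with $\nu>0$. They are uniquely determined by $(x(0),\psi(0),\lambda)$ and depend on it continuously. For fixed $x(0)$ and $\nu(0)=1$, the map $(p(0),\lambda)\mapsto u(0)$ is a homeomorphism of $\R^{n-1}\times[0,\infty)$ onto $U$.
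\end{lem}
\begin{proof}
If $\lambda>0$, the maximum condition gives $c>0$ and $\nu=\lambda g_c>0$ almost everywhere. By (\ref{eq:gz}),
\begin{equation}\label{eq:dpsi}
|\psi|+|\dot\psi|\leq C\nu\,(1+|z|+c),
\end{equation}
so $\nu>0$ everywhere. If $\lambda=0$, then $\nu\geq0$, $\dot\nu=-\nu F_k$ and $q=-\nu F_w$. Since $\psi\not\equiv0$, we get $\nu>0$, $c=0$, and again (\ref{eq:dpsi}).

For $\nu,\lambda>0$ the Hamiltonian tends to $-\infty$ as $|u|\to\infty$, and its Hessian in $u$ is negative definite. So it has a unique maximizer, which is $C^1$ in $(x,\psi,\lambda)$ by the implicit function theorem. For $\lambda=0$ the maximizer is $C^1$ in $(x,\psi)$. As $\lambda\to0$ we have $\lambda g_z\to0$, and $c\to0$ by (\ref{eq:small}). The system for $(x,\psi)$ is therefore continuous on $\{\nu>0,\lambda\geq0\}$ and locally Lipschitz for each fixed $\lambda$. This gives uniqueness and continuous dependence \cite[Chapter V]{Hartman}. The last map of the lemma has the continuous inverse $\lambda=1/g_c$, $p=-F_w-\lambda g_w$, with $\lambda=0$ at $c=0$.
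\end{proof}

\begin{lem}\label{l:bounds}
For every $R$ there is $C=C(M,R)$ such that any process on $[s,T]$ with $k(s)\leq R$ satisfies
\begin{equation}\label{eq:bx}
|x(t)|+\int_t^{t+1}(|z|^2+c)\leq C\qquad\text{for }s\leq t\leq T-2 .
\end{equation}
If the process is an extremal, then for the same $t$
\begin{equation}\label{eq:harnack}
|\psi(t')|\leq C\nu(t'')\qquad\text{for all }t',t''\in[t,t+1].
\end{equation}
Consequently, if extremals are defined on $[0,T_j]$ with $T_j\to\infty$, and $\lambda_j$, $k_j(0)$, $\ln\nu_j(0)$ are bounded, then a subsequence converges locally uniformly to an admissible extremal.
\end{lem}
\begin{proof}
Assumption~\ref{a:F} gives
\begin{equation}\label{eq:dk}
\dot k\leq C-a|z|^2-c .
\end{equation}
So $k$ is bounded above. Below a certain constant we have $\dot k\leq-ak^2/2$, and $k$ explodes within unit time. Hence $k$ is bounded below on $[s,T-1]$. Integrating (\ref{eq:dk}) bounds the integral in (\ref{eq:bx}), and $|y(t)|\leq\int_t^{t+1}(|y|+|w|)$. By (\ref{eq:dpsi}), $\ln\nu$ has bounded variation on $[t,t+1]$. Then $|\psi(t')|\leq\int_t^{t+1}(|\psi|+|\dot\psi|)\leq C\nu(t'')$. The last claim follows from the Arzel\`a--Ascoli theorem.
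\end{proof}

The same inequalities show that an extremal on a bounded interval can be continued unless $k\to-\infty$. Indeed, otherwise $\int(|z|^2+c)<\infty$ by (\ref{eq:dk}), and $x$, $\psi$, $\ln\nu$ stay bounded.

Next we record the value-loss identity. For an extremal and any process $(\tl z,\tl c)$, equations (\ref{eq:dx}) and (\ref{eq:mp}) give
\begin{equation}\label{eq:loss}
\frac{\rm d}{{\rm d}t}\langle\psi,x-\tl x\rangle=\nu B+\nu(\tl c-c)+\lambda\langle g_z,\tl z-z\rangle ,
\end{equation}
where $B=F(z)+\langle F_z(z),\tl z-z\rangle-F(\tl z)\geq|z-\tl z|^2/(2M)$. By concavity of $g$,
\begin{equation}\label{eq:loss2}
\frac{\rm d}{{\rm d}t}\langle\psi,x-\tl x\rangle\geq\frac{\nu}{2M}|z-\tl z|^2+\lambda\bigl(g(\tl z,\tl c,t)-g(z,c,t)\bigr).
\end{equation}
For two extremals we shall write
\[
m=\langle\psi-\tl\psi,x-\tl x\rangle,\qquad Z=\sqrt{\nu+\tl\nu}\;|z-\tl z|,\qquad d=\sqrt\nu-\sqrt{\tl\nu}.
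\]
Adding two copies of (\ref{eq:loss2}) gives
\begin{equation}\label{eq:mono}
\dot m\geq Z^2/(2M)\qquad\text{if }\lambda=\tl\lambda .
\end{equation}

\begin{lem}\label{l:bvp}
Let $\lambda\geq0$, $T>0$, and $\xi\in\Pi:=(0,\infty)\times\R^{n-1}$. There is a unique extremal on $[0,T]$ with multiplier $\lambda$, $x(0)=x_0$ and $\psi(T)=\xi$. It depends continuously on $\xi$.
\end{lem}
\begin{proof}
The map $(T,\psi(0))\mapsto(T,\psi(T))$ is continuous on a nonempty open subset of $(0,\infty)\times\Pi$. It is injective: if $m(0)=m(T)=0$, then $x=\tl x$ by (\ref{eq:mono}), and the two extremals have the same data at $T$. By invariance of domain, the map is a homeomorphism onto an open set. It suffices to show that this set is closed in $(0,\infty)\times\Pi$.

Let $(T,\psi(T))$ range over a compact set. By (\ref{eq:loss2}) with $(\tl z,\tl c)=(z^\circ,c^\circ)$,
\[
\langle\psi(T),x(T)\rangle+\lambda\int_0^Tg(z,c,t)\dd t\geq-C .
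\]
On bounded time intervals $g\leq C_\eps+M|z|+\eps c$ for each $\eps>0$. Together with (\ref{eq:dk}) and $\dot y=w$, this bounds the left side by $C-a\int_0^T(|z|^2+c)$. So this integral is bounded. By (\ref{eq:dx}) and (\ref{eq:dpsi}), $x$, $\psi$ and $\ln\nu$ are uniformly bounded on $[0,T]$, and we can pass to the limit.
\end{proof}

For $0<b\leq1$, call an admissible extremal \emph{$b$-escaping} if $\lambda\leq1$, $|x(0)|\leq1/b$, $b\leq\nu(0)\leq1/b$, and
\begin{equation}\label{eq:escape}
\nu(t)\geq b\,e^{b(t-s)}\nu(s)\qquad\text{for all }t\geq s\geq0 .
\end{equation}

\begin{lem}\label{l:escape}
Consider admissible extremals from $x_0$ with $\lambda\leq1$. If $\lambda=0$, then $\nu$ is unbounded. If one of them has unbounded $\nu$, then it and all those with sufficiently close $(\lambda,\psi(0))$ are $b$-escaping, with a common $b$.
\end{lem}
\begin{proof}
We first find $N$ and $a\leq1$ such that
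\begin{equation}\label{eq:threshold}
\nu(\tau)\geq N\quad\Longrightarrow\quad\nu(t)\geq a\,e^{a(t-\tau)}\nu(\tau)\quad\text{for all }t\geq\tau .
\end{equation}
Put $W=\langle\psi,x-x^\circ\rangle$. Then $W(0)=0$, and $|W|\leq C_1\nu$ by Lemma~\ref{l:bounds}. By (\ref{eq:loss}) and (\ref{eq:small}),
\[
\dot W\geq\nu(c_0-c)-M^3/(2\nu).
\]
So there is $N_0$ such that $\dot W\geq c_0\nu/2$ whenever $\nu\geq N_0$.

Let $\nu(\tau)\geq N$ with $N$ large. By (\ref{eq:harnack}), $\nu\geq\nu(\tau)/C>N_0$ on $[\tau,\tau+1]$. Let $\sigma$ be the last time before $\tau$ with $\nu=N_0$, or $\sigma=0$ if there is none. Then $W(\sigma)\geq-C_1N_0$ and $W$ increases on $[\sigma,\tau+1]$. For large $N$ this gives $W(\tau+1)\geq a\nu(\tau)>C_1N_0$. As long as $W>C_1N_0$ we have $\nu>N_0$, and hence $\dot W\geq c_0W/(2C_1)$. So this holds forever, and $\nu\geq W/C_1$ gives (\ref{eq:threshold}).

An abnormal extremal can be scaled so that $\nu(0)=N$, which proves the first claim. If $\nu$ is unbounded, choose $\tau$ with $\nu(\tau)>N/a$. Nearby extremals satisfy the same inequality. For all of them $\nu(s)\geq N$ when $s\geq\tau$, so (\ref{eq:threshold}) applies at every such $s$. The interval $[0,\tau]$ is covered by (\ref{eq:harnack}).
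\end{proof}

\begin{lem}\label{l:oo}
Let an admissible extremal from $x_0$ have $\lambda=1$ and bounded $\nu$. For every admissible process $(\tl z,\tl c)$ from $x_0$,
\[
\limsup_{T\to\infty}\bigl(J(\tl u,T)-J(u,T)\bigr)\leq-\frac1{2M}\int_0^\infty\nu\,|z-\tl z|^2\dd t .
\]
Hence $u$ is OO and no other control is WOO.
\end{lem}
\begin{proof}
By (\ref{eq:loss2}),
\[
J(\tl u,T)-J(u,T)\leq\langle\psi,x-\tl x\rangle(T)-\frac1{2M}\int_0^T\nu|z-\tl z|^2 .
\]
The first term on the right is at most $C\nu(T)$, so we may assume that the integral converges. Suppose that $\langle\psi,x-\tl x\rangle(T_j)\geq\eps>0$ for some $T_j\to\infty$. Then $\nu$ is bounded away from zero on the intervals $I_j=[T_j,T_j+1]$. So $c$ is bounded on them, and $\int_{I_j}|z-\tl z|^2\to0$. It follows that $(y-\tl y)(T_j)\to0$, and hence $(k-\tl k)(T_j)\geq\eps'>0$ for large $j$.

Now $\frac{\rm d}{{\rm d}t}(k-\tl k)\geq F(z)-F(\tl z)-c$, and $\int_{I_j}|F(z)-F(\tl z)|\to0$ by (\ref{eq:bx}) and the Cauchy--Schwarz inequality. Thus $k-\tl k\geq\eps'/2$ on a subinterval of $I_j$ of fixed length, a contradiction. This proves the inequality. Its right side vanishes only if $\tl z=z$ almost everywhere, and then $\tl c=c$.
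\end{proof}

\section{Proof of Theorem \ref{t:cone}}\label{ap:cone}

We match extremals by solving boundary value problems on longer and longer intervals. The following estimate does not depend on the length of the interval.

\begin{lem}\label{l:key}
For every $b$ there is $K$, depending also on the problem and on $x_0$, with the following property. Let $\tl e$ be $b$-escaping and $T\geq K$. Let $e$ be an extremal on $[0,T]$ with
\[
\lambda\leq1,\qquad k(0)\leq1/b,\qquad\langle\psi(0),x(0)-x_0\rangle\geq0,\qquad\psi(T)=\tl\psi(T).
\]
Then
\begin{equation}\label{eq:key}
K^{-1}\leq\nu(0)\leq K,\qquad\int_t^{t+1}|\Xi-\tl\Xi|^2\leq K\quad\text{for }0\leq t\leq T-1 .
\end{equation}
\end{lem}
\begin{proof}
No constant below depends on $e$, $\tl e$ or $T$. By Lemma~\ref{l:bounds}, $\tl x$ and $\tl p$ are bounded. Choose $t_0$ so that $\tl\nu>M$ for $t\geq t_0$.

\textbf{Step 1. Estimates on $[t_0,T]$.} Adding two copies of (\ref{eq:loss}) gives
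\[
\dot m\geq Z^2/(2M)+(\nu-\tl\nu)(\tl c-c)-2M|z-\tl z| .
\]
If $\nu\geq\tl\nu$, then by (\ref{eq:small}) the middle term is at least $-(\nu-\tl\nu)\sqrt{M/\nu}\geq-2\sqrt M\,|d|$. The case $\nu<\tl\nu$ is symmetric. This is the place where the exponent in (\ref{eq:gc}) matters. Since $|z-\tl z|\leq Z$,
\begin{equation}\label{eq:dm}
\dot m\geq aZ^2-C|d|-C .
\end{equation}

Next, $\psi-\tl\psi=(\nu-\tl\nu)(1,\tl p)+\nu\,(0,p-\tl p)$, and by (\ref{eq:mp})
\begin{equation}\label{eq:dp}
|p-\tl p|\leq M\bigl(|z-\tl z|+1/\nu+1/\tl\nu\bigr).
\end{equation}
Using $\nu/\tl\nu\leq1+|\nu-\tl\nu|$ and $|\nu-\tl\nu|\,|z-\tl z|\leq2|d|Z$, we obtain
\begin{equation}\label{eq:m}
|m|\leq CZ\,(Z+|d|+1).
\end{equation}

To estimate $d$, put $\sigma=\nu/\tl\nu$ and $r=\sqrt{1+\sigma}-\sqrt2$. Then $r(T)=0$ and $|d|\leq3\sqrt{\tl\nu}\,|r|$. The adjoint equations give $|\dot\sigma|\leq M(1+\sigma)(|z-\tl z|+1/\tl\nu)$, so
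\[
|\dot r|\leq C(Z+1)/\sqrt{\tl\nu}+C|r|/\tl\nu .
\]
By (\ref{eq:escape}) the integral of $1/\tl\nu$ is bounded. Gronwall's inequality, applied backwards from $T$, and (\ref{eq:escape}) yield
\[
|d(t)|\leq C\int_t^Te^{-b(s-t)/2}\bigl(Z(s)+1\bigr)\dd s .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:d}
d(t)^2\leq C+C\int_t^Te^{-b(s-t)/2}Z(s)^2\dd s .
\end{equation}

\textbf{Step 2. A weighted energy.} For $0<\delta\leq b/4$ let
\[
E(t)=\int_t^Te^{-\delta(s-t)}Z(s)^2\dd s .
\]
Until $\delta$ is fixed, the constants $a$, $C$, $C_2$ do not depend on it. By (\ref{eq:d}) and Fubini's theorem,
\begin{equation}\label{eq:dE}
d(t)^2\leq C\bigl(1+E(t)\bigr),\qquad\int_t^Te^{-\delta(s-t)}d(s)^2\dd s\leq CE(t)+C/\delta .
\end{equation}
From (\ref{eq:dm}), (\ref{eq:m}) and $|d|\leq\delta d^2+1/\delta$ we get
\[
\dot m-\delta m\geq(a-C\delta)Z^2-C\delta d^2-C/\delta .
\]
Multiply by $e^{-\delta(s-t)}$ and integrate over $[t,T]$. Since $m(T)=0$, the result is $-m(t)\geq(a-C\delta)E(t)-C\delta^{-2}$. So, for small $\delta$,
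\begin{equation}\label{eq:Em}
E(t)\leq-C\,m(t)+C\delta^{-2}.
\end{equation}
By (\ref{eq:m}) and (\ref{eq:dE}), $|m|\leq CZ^2+CZ\sqrt{1+E}$. Hence $E\leq C_2Z^2+C\delta^{-2}$, and
\[
\dot E=\delta E-Z^2\leq(\delta-1/C_2)\,E+C\delta^{-2}.
\]
Fix a small $\delta<1/C_2$. Then
\begin{equation}\label{eq:Emax}
E(t)\leq\max\{E(t_1),C\}\qquad\text{for }t_0\leq t_1\leq t\leq T .
\end{equation}

\textbf{Step 3. A bound at one time.} Consider the path $x^\eps=\tl x+e^{-\eps t}(x^\circ-\tl x)$, which starts at $x_0$. The pair $(x^\eps,\dot x^\eps)$ is a convex combination, with weights $1-e^{-\eps t}$ and $e^{-\eps t}$, of
\[
(\tl x,\dot{\tl x})\qquad\text{and}\qquad\bigl(x^\circ,\ \dot x^\circ-\eps(x^\circ-\tl x)\bigr).
\]
Consumption $F(x,\dot y,t)-\dot k$ is a concave function of $(x,\dot x)$. It is nonnegative at the first pair and at least $c_0-C\eps$ at the second. Fix $\eps$ so small that $x^\eps$ is a trajectory with consumption $c^\eps\geq e^{-\eps t}c_0/2$.

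Let $t_0\leq t_1\leq T-2$, and write $C(t_1)$ for constants that depend on $t_1$. On $[0,t_1]$ we have $g(z,c,t)\leq C(t_1)+M|z|+Mc$ and $g(z^\eps,c^\eps,t)\geq-C(t_1)-M|z^\eps|$. So (\ref{eq:loss2}), (\ref{eq:bx}) and the hypothesis at time $0$ give $\langle\psi,x-x^\eps\rangle(t_1)\geq-C(t_1)$. By Lemma~\ref{l:bounds}, at time $t_1$
\[
-m=\langle\psi,\tl x-x^\eps\rangle+\langle\psi,x^\eps-x\rangle+\langle\tl\psi,x-\tl x\rangle\leq Ce^{-\eps t_1}\nu+C(t_1).
\]
By (\ref{eq:dE}), $\nu\leq2\tl\nu+2d^2\leq C(t_1)+CE$ at that time. Now (\ref{eq:Em}) gives
\[
E(t_1)\leq Ce^{-\eps t_1}E(t_1)+C(t_1),
\]
where $C$ does not depend on $t_1$. Fix $t_1$ with $Ce^{-\eps t_1}\leq1/2$. Then $E(t_1)$ is bounded.

\textbf{Step 4. Conclusion.} By (\ref{eq:Emax}) and (\ref{eq:dE}), $E$ and $d$ are bounded on $[t_1,T]$. So there is a constant $t_2\geq t_1$ such that $\nu\geq1$ on $[t_2,T]$ and $\nu(t_2)\leq C$. Let $T\geq t_2+2$. Lemma~\ref{l:bounds} then bounds $|\ln\nu|$, $\Xi$ and $\tl\Xi$ on $[0,t_2]$. On $[t_2,T]$, by (\ref{eq:dp}),
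\[
|\Xi-\tl\Xi|\leq C|d|+\sqrt\nu\,\bigl(|x-\tl x|+|p-\tl p|\bigr)\leq C(Z+1).
\]
The bound on $E$ gives (\ref{eq:key}).
\end{proof}

\begin{lem}\label{l:unique}
Let $e$ and $\tl e$ be asymptotic admissible extremals with $\tl\nu\to\infty$. Then $\nu\to\infty$ and $x-\tl x\to0$. If also $\lambda=\tl\lambda$ and $m(0)\geq0$, then $e=\tl e$.
\end{lem}
\begin{proof}
Since $x$, $\tl x$, $p$, $\tl p$ are bounded,
\[
|d|+\sqrt{\nu+\tl\nu}\,\bigl(|x-\tl x|+|p-\tl p|\bigr)\leq C|\Xi-\tl\Xi| .
\]
With (\ref{eq:harnack}) this gives $\nu\to\infty$ and $\int_t^{t+1}|x-\tl x|^2\to0$. By (\ref{eq:mp}) and (\ref{eq:small}), both controls are bounded for large $t$. So $x-\tl x$ is Lipschitz and tends to zero.

The displayed inequality also gives $|m|\leq C|\Xi-\tl\Xi|^2$ and $|m|\leq C|\Xi-\tl\Xi|\,Z$. Let $\lambda=\tl\lambda$. Then $m$ is nondecreasing by (\ref{eq:mono}), and it is bounded by the first inequality. Hence $\int_0^\infty Z^2<\infty$, and the second inequality gives $m\to0$. If $m(0)\geq0$, then $m\equiv0$, so $z=\tl z$ and $c=\tl c$. For $\lambda>0$, (\ref{eq:mp}) gives $\psi=\tl\psi$. For $\lambda=0$ it shows that $\psi$ is a constant multiple of $\tl\psi$. The constant is $1$, because $d$ is bounded in the mean.
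\end{proof}

\begin{lem}\label{l:match}
Let $\tl e$ be $b$-escaping and $\lambda\in[0,1]$. Exactly one admissible extremal from $x_0$ with multiplier $\lambda$ is asymptotic to $\tl e$. For fixed $b$, its initial value $\psi(0)$ depends continuously on $(\lambda,\tl\lambda,\tl x(0),\tl\psi(0))$.
\end{lem}
\begin{proof}
Decrease $b$ so that $|x_0|\leq1/b$. Take the extremals of Lemma~\ref{l:bvp} with $\psi(T)=\tl\psi(T)$ and let $T\to\infty$. By Lemmas \ref{l:key} and \ref{l:bounds}, a subsequence converges to an admissible extremal that satisfies (\ref{eq:key}) for all $t$. It is unique by Lemma~\ref{l:unique}.

Now let the data converge. The matched extremals satisfy (\ref{eq:key}) with one $K$. So every subsequence of them has a limit point, and that limit point is asymptotic to the limit of the extremals $\tl e$. Uniqueness gives continuity.
\end{proof}

\subsection{Main proof}
\begin{proof}
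By Lemma~\ref{l:ode} we may describe extremals from $x_0$, up to scaling, by $(p(0),\lambda)$ with $\nu(0)=1$.

\textbf{Compactness.} On admissible extremals $p(0)$ is bounded by (\ref{eq:harnack}). By (\ref{eq:bx}) there is $t\in[0,1]$ with $|z|^2+c\leq C$. At this time $g_c\geq a$, so $\lambda=\nu(t)/g_c\leq C$. By Lemma~\ref{l:bounds}, $\hat U(x_0)$ and $\hat U_0(x_0)$ are compact.

\textbf{The base.} Let $A_T$ be the set of $p(0)$ for which the abnormal extremal exists on $[0,T]$. By Lemma~\ref{l:bvp} it is a continuous image of $\Pi$, so it is nonempty and connected. It is bounded for $T\geq2$. By Lemma~\ref{l:bounds}, $\hat U_0(x_0)$ corresponds to the decreasing intersection of the closures of the sets $A_T$. So it is nonempty and connected.

For two sustainable states, Lemmas \ref{l:escape} and \ref{l:match} match the abnormal extremals from one with those from the other. The matching is continuous in both directions and commutes with scaling. This proves 2).

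\textbf{The cone.} Let $S\subset\hat U(x_0)$ correspond to the extremals with unbounded $\nu$. For $L\geq1$ and $\lambda\leq L$, apply Lemmas \ref{l:escape} and \ref{l:match} after scaling by $1/L$. They show that $\Phi$ is well defined and continuous on $\hat U_0(x_0)\times[0,\infty)$, with values in $S$.

Conversely, take an extremal in $S$, scaled so that $\lambda+\nu(0)=1$. By the same lemmas it is asymptotic to a unique abnormal extremal $\bar e$ from $x_0$, which depends on it continuously. Assign to it the pair $\bigl(\bar u(0),\lambda/\bar\nu(0)\bigr)$. By uniqueness this continuous map is inverse to $\Phi$. Thus $S$ is homeomorphic to $\hat U_0(x_0)\times[0,\infty)$.

In particular $S$ is not compact, so some admissible extremal has bounded $\nu$. It is normal by Lemma~\ref{l:escape}. By Lemma~\ref{l:oo}, its control is OO and is the only WOO control. So $\hat U(x_0)\setminus S$ is one point. The exponential rates in 1) follow from Lemma~\ref{l:escape} and (\ref{eq:small}). Finally, the compact set $\hat U(x_0)$ is the one-point compactification of $S$, and the cone is the one-point compactification of $\hat U_0(x_0)\times[0,\infty)$. This proves 3).
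\end{proof}

\section{Proofs of Propositions \ref{p:auto} and \ref{p:any}}\label{ap:auto}

Only abnormal extremals occur here, so the earlier results may be used with $g=\ln c$.

\begin{proof}[Proof of Proposition \ref{p:auto}]
1) The time averages of $z^\circ$ have a limit point $(x^*,0)$, and $F(x^*,0)\geq c_0$ by Jensen's inequality. So resting at $x^*$ is a process with consumption at least $c_0$. The matching in the proof of Theorem~\ref{t:cone} allows us to take $x_0=x^*$.

By (\ref{eq:dk}), all trajectories that are bounded on $\R$ obey one upper bound on $k$. So Lemma~\ref{l:bounds} holds on $\Lambda$ for all $t\in\R$ with one constant, and $\psi\to0$ as $t\to-\infty$. For $e\in\Lambda$ and any process with $\tl x$ bounded on $(-\infty,t]$, identity (\ref{eq:loss}) gives
\begin{equation}\label{eq:past}
\langle\psi(t),x(t)-\tl x(t)\rangle\geq\int_{-\infty}^t\nu\left(\frac{|z-\tl z|^2}{2M}+\tl c\right).
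\end{equation}
Take $\tl x=x^*$ and put $I(t)=\int_{-\infty}^t\nu$. Then (\ref{eq:past}) and (\ref{eq:harnack}) give $\nu/C\leq I\leq C\nu$. These inequalities pass to limits and imply $\nu\to0$ at $-\infty$, so $\Lambda$ is compact. They also give $\dot I\geq I/C$, so all elements of $\Lambda$ are $b$-escaping with one $b$.

Lemma~\ref{l:match} now defines a continuous map $\Lambda\to\hat U_0(x^*)$. Two scaled elements of $\Lambda$ have $m(0)\geq0$ by (\ref{eq:past}), so the map is injective by Lemma~\ref{l:unique}.

To see that it is onto, let $\tl e$ be an abnormal admissible extremal from $x^*$. By Lemma~\ref{l:bvp} there is an abnormal extremal on $[-T,T]$ with $x(-T)=x^*$ and $\psi(T)=\tl\psi(T)$. It has $k(0)\leq C$, and by (\ref{eq:loss})
\[
\langle\psi(0),x(0)-x^*\rangle\geq c_0\int_{-T}^0\nu\geq0 .
\]
So Lemma~\ref{l:key} applies. As $T\to\infty$, a subsequence converges to an extremal on $\R$ that is asymptotic to $\tl e$ and has bounded $x$ and $\int_{-\infty}^0\nu<\infty$. After scaling it belongs to $\Lambda$. A continuous bijection of compact sets is a homeomorphism.

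If two elements of $\Lambda$ have $y(0)=\tl y(0)$, then (\ref{eq:past}) gives $k(0)\geq\tl k(0)$, and by symmetry equality. Hence $z=\tl z$ on $(-\infty,0]$ and the two coincide. So the projection is injective.

2) Let $F_w(x,0)=-p_0$ and $h=k+\langle p_0,y\rangle$. Along an element of $\Lambda$ the Hamiltonian $\nu(\dot k+\langle p,w\rangle)$ is constant, since the system is autonomous. It tends to zero at $-\infty$, so it is zero. Therefore
\[
\dot h=\langle p_0-p,w\rangle=\langle F_w(x,w)-F_w(x,0),w\rangle\leq-|w|^2/M .
\]
So $h$ is constant on each $\alpha$- or $\omega$-limit set of the flow. There $w=0$ and $\dot k=0$, so these sets consist of fixed points. At a fixed point, (\ref{eq:stat}) says that $F(\bar x,0)=0$ and that $F_x(\bar x,0)$ is a negative multiple of $(1,p_0)$. Thus $\bar x$ is the unique maximizer of $h$ on the strictly convex set $\{x:F(x,0)\geq0\}$. It follows that $h$ has equal limits at $\pm\infty$ on every orbit. Then $w\equiv0$, and the orbit is this fixed point.

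3) The set $Y\subset\R$ is nonempty, compact and connected, and it carries a flow. If it is a point, there is exactly one fixed point. If it is an interval, both its ends are fixed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:any}]
We penalize deviations from a prescribed law of motion, an idea taken from Boldrin and Montrucchio \cite{BM}. Let $\chi:\R^{n-1}\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the ball of radius $2$. Put $F=f(k)+L(y,w)$, where $f(k)=-\mu k-k^2/2$ and
\[
L=-\frac\mu2|y|^2+\frac18\chi(y)|y|^4-\frac12|V(y)|^2-\frac12|w|^2+\chi(w/R)\,\langle V(y)-y,w\rangle .
\]
This differs from $-\frac{\mu+1}2|y|^2-\frac12|w|^2$ by a function that does not depend on $\mu$, has bounded second derivatives, and has $ww$-derivatives of order $1/R$. So Assumption~\ref{a:F} holds if first $R$ and then $\mu\geq1$ are chosen large. The state $(-\mu,0)$ is sustainable.

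Put $s=k+|y|^2/2$. For $|y|\leq1$ and $c=0$ we have
\begin{equation}\label{eq:s}
\dot s=f(k)-f(k-s)-\tfrac12|w-V|^2-\bigl(1-\chi(w/R)\bigr)\langle V-y,w\rangle .
\end{equation}
For large $R$ the last two terms have a nonpositive sum, which vanishes at $w=V$. So each solution of $\dot y=V(y)$ in the unit ball gives a trajectory with $k=-|y|^2/2$ and $c=0$. Along it $F_w=-y$, $F_k=f'(k)$ and $F_y=f'(k)y-w$. It is therefore an abnormal extremal, with $\psi=\nu\,(1,y)$ and $\dot\nu=(\mu+k)\nu\geq\nu/2$. The unit ball is backward invariant under $V$ and contains all bounded forward orbits. Hence every point with bounded forward orbit belongs to $Y$.

Conversely, let $e\in\Lambda$. Since $L$ has zero gradient at the origin,
\[
\frac{\rm d}{{\rm d}t}\langle q,y\rangle=-\nu\bigl(\langle L_y,y\rangle+\langle L_w,w\rangle\bigr)\geq\nu|y|^2/M .
\]
Thus $\langle q,y\rangle(t)\geq M^{-1}\int_{-\infty}^t\nu|y|^2$. Where $|y|\geq1$ we have $q=\nu\dot y$. So if $|y|$ ever reaches $1$, it increases from then on. One unit of time later $\langle\dot y,y\rangle\geq a$ holds forever, by (\ref{eq:harnack}). This contradicts boundedness, so $|y|<1$ throughout.

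By (\ref{eq:s}), $\dot s\leq-s/2$ whenever $s>0$. As $s$ is bounded on $\R$, we get $s\leq0$. Apply (\ref{eq:past}) to the trajectory built above from the backward $V$-orbit of $y(t)$. The left side is $\nu(t)s(t)\leq0$, so the two trajectories coincide. Hence $\dot y=V(y)$ on $\R$, and $y(0)$ has a bounded forward orbit.

For the last claim take $V(y)=\varphi(y)\,y$, where $\varphi\geq0$ is smooth, vanishes exactly on the given set, and equals $1$ for $|y|\geq1$.
\end{proof}

\section{Proof of Proposition \ref{p:sharp}}\label{ap:sharp}

\begin{proof}
For $\theta>2$ the nonoptimal normal extremals approach pure accumulation slowly. We change the technology in a shrinking region that they visit and abnormal extremals do not.

Put $\beta=1/\theta$ and fix $0<\eta<\frac12-\beta$. Let
\[
F^0=-k-\tfrac12|z|^2,\qquad Q(z)=\tfrac12(y^2+w^2)-\tfrac12\eta^2y^2-\tfrac12(w+y/2)^2 .
\]
The matrices $\sigma Q_{zz}-I$, $0\leq\sigma\leq1$, are uniformly negative definite. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $v\in\R^3$ put $\chi(v)=\chi_0(\eps_1\ln(2|v|))$, with $\chi(0)=1$. The Hessian of $\chi Q$ is $\chi Q_{zz}+O(\eps_1)$. Fix $\eps_1>0$ so small that $\chi Q-|v|^2/2$ is uniformly concave. For small $\eps>0$ define
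\[
r(t)=\eps e^{-\beta t},\qquad F(z,t)=F^0(z)+\chi\bigl(z/r(t)+(1,0,0)\bigr)\,Q(z).
\]
As $Q$ is quadratic and independent of $k$, the last term is $r^2(\chi Q)(z/r+(1,0,0))$. So Assumption~\ref{a:F} holds. We have $F=F^0$ when $y=w=0$. Hence $x_0=(-\eps,0)$ is sustainable (by resting there), and so is the state $0$ (with $w=0$, $c=1/4$).

\textbf{The base is a point.} By Theorem~\ref{t:cone}, applied with $g=\ln c$, it is enough to consider abnormal extremals from $0$. Comparing with the process $z\equiv0$, $c\equiv0$ in (\ref{eq:loss}) gives $k+py\geq0$ for all $t$. On the support of $F-F^0$ we have $k\leq-r/2$, $|y|\leq r/2$ and $|p|=|F_w|\leq Cr$. There $k+py<0$ if $\eps$ is small. So these extremals avoid the support and are abnormal extremals for $F^0$. By Proposition~\ref{p:auto}, only one of the latter is admissible.

\textbf{The set $\hat U(x_0)$ has interior.} Where $\chi=1$, the normal extremals with $\lambda=1$ have $\nu=c^{-\theta}$ and $p=w+y/2$, and they solve
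\begin{gather*}
\dot k=-k-c-\tfrac12(k^2+\eta^2y^2+p^2),\qquad\dot c=-\beta c\,(1+k),\\
\dot y=p-y/2,\qquad\dot p=\eta^2y-p/2-kp .
\end{gather*}
In the variables $\xi=(k,c,y,p)/r$ this becomes $\dot\xi=A\xi+O(r)$ on bounded sets, where
\[
A=\begin{pmatrix}\beta-1&-1&0&0\\0&0&0&0\\0&0&\beta-\frac12&1\\0&0&\eta^2&\beta-\frac12\end{pmatrix}.
\]
The eigenvalues of $A$ are $0$, $\beta-1$ and $\beta-\frac12\pm\eta$. The last three are negative, so $e^{At}$ is bounded for $t\geq0$. The point $\xi_*=(-1,1-\beta,0,0)$ satisfies $A\xi_*=0$. It has a neighbourhood, independent of $\eps$ and $t$, in which $\chi=1$ and $c>0$. While $\xi$ stays in this neighbourhood, variation of constants gives
\[
|\xi(t)-\xi_*|\leq C|\xi(0)-\xi_*|+C\eps .
\]
So, for small $\eps$, all solutions that start near $\xi_*$ stay there forever and are admissible extremals. Hence $\hat U(x_0)$ contains a neighbourhood of $(w,c)=(0,\eps(1-\beta))$.
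\end{proof}

\end{document}
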